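\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Robust Q-Learning under Repeated State Corruption\\ via Deferred Bootstrapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the corruption model of Maity and Mitra, each sample is a trusted state followed by one state report, which an adversary replaces with probability $\eps$. Their algorithm estimates $Q^*$ with bias $O(\eps H^2)$, where $H=1/(1-\gamma)$. We ask what further reports from the same unreliable sensor are worth. We propose \texttt{Defer-Q}, which responds to a suspicious report by bootstrapping from a later one. With any fixed number $L$ of reports per sample, its bias is of order
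$$\eps H\Lambda+\eps H^{\frac32+\frac{1}{2(2^L-1)}},$$
where $\Lambda$ is the largest cost of one wrong action. The exponents are $2,5/3,11/7,23/15,\ldots$, and we prove that both terms are unavoidable. For $\log\log H\lesssim L\le\sqrt H$, the second term becomes $\eps H^{3/2}/L$, which is again optimal. The slow descent of the exponent is specific to control: with a single action, two reports already determine the value to within $O(\eps H^{3/2})$.
\end{abstract}

\section{Introduction}
A reinforcement learning (RL) algorithm that bootstraps assigns to each transition the estimated value of the state it appears to reach. One false state report can therefore shift a target by the whole range of the value function, which is of order $H=1/(1-\gamma)$. These shifts accumulate over another $H$ steps. This is the origin of the bias $O(\eps H^2)$ that Maity and Mitra~\cite{source} obtain for their algorithm \texttt{BR-Async-Q} under Huber contamination~\cite{huber} of the next state.

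\textbf{The Setting.} A sample in~\cite{source} starts from a state that the learner knows exactly, and ends after one report that may be false. Exact knowledge of the state typically takes a reset or a calibration, whereas further sensor readings are cheap. We therefore let each sample run for $L$ transitions, all reported through the same corrupted channel. The adversary can keep up a lie only for as long as chance gives it control of the sensor. On the other hand, the learner now acts on reports that may be false. Our question is: \emph{How much of the bias can be removed by more reports, none of which can be trusted?}

\textbf{Related Work.} The closest work is~\cite{source}, which treats $L=1$. Reward corruption alone is studied in~\cite{reward}, and corrupted agents in~\cite{fed}. Corruption-robust offline RL~\cite{zhang,ye} works with one-step Bellman targets. Temporal context helps against corruption empirically in offline RL~\cite{xu} and provably in linear filtering~\cite{kalman}. It also identifies models with a hidden Markov state and no adversary~\cite{hu}. We know of no earlier result on how the optimal bias for $Q^*$ depends on $L$.

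Several of our ingredients are known. Bellman operators defined by stopping times appear in~\cite{wessels,yu}, the total-variance argument in~\cite{azar}, and pessimistic penalties in~\cite{jin}. Our parameter $\Lambda$ is the recoverability constant of imitation learning~\cite{ross}. The exponent $1/(2-2^{1-L})$ and a grid similar to ours arise in batched bandits~\cite{perchet,gao}, for a different reason. We make the following contributions.

$\bullet$ \textbf{Algorithmic Contribution.} Clipping a suspicious look-ahead value also distorts rare transitions that really occurred. \texttt{Defer-Q} (Section~\ref{sec:alg}) moves on to the next report, so that optional stopping preserves the mean. Its tolerance grows doubly exponentially with the number of consecutive rejections. It does not need to know $\Lambda$.

$\bullet$ \textbf{Theoretical Contribution.} Theorem~\ref{thm:upper} gives a finite-sample bound for \texttt{Defer-Q}. Theorem~\ref{thm:lower} matches its state-corruption bias up to constants for each fixed $L$ and for $L\gtrsim\log\log H$, and up to a factor $O(\log\log H)$ in between. Theorem~\ref{thm:single} shows that the exponents above $3/2$ disappear for $L\ge2$ when there is only one action.

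\section{Background and Problem Formulation}
Consider a finite Markov decision process (MDP) $(\mc S,\mc A,P,R,\gamma)$ with $H:=1/(1-\gamma)\ge4$. Rewards are scaled so that their means satisfy $|R(s,a)|\le1$. Their variances are at most $\bar\sigma^2$. Let $Q^*$ and $V^*$ be the optimal value functions, and let $\pi^*$ be a deterministic optimal policy. The \emph{gap} of the MDP is
$$\Lambda:=\max_{s,a}\,\bigl(V^*(s)-Q^*(s,a)\bigr)\in[0,2H].$$
It is of constant order when every mistake can be undone in a bounded number of steps.

\textbf{Adversarially Corrupted Rollout Model.} The learner receives $T$ rollouts. Each begins with an independent, correctly observed pair $(s_0,a_0)\sim\lambda$, and we put $y_0=s_0$. For $t=1,\ldots,L$:
\begin{enumerate}
\item The MDP draws a reward and a next state $s_t$ from $(s_{t-1},a_{t-1})$.
\item Bernoulli coins $Y_t'$ and $Y_t$ with means $\eps_{\mc R}$ and $\eps$ are tossed. They may be correlated with each other, but are independent of everything drawn so far.
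\item If $Y_t'=1$, the adversary replaces the reward. If $Y_t=1$, it chooses the \emph{report} $y_t\in\mc S$. Otherwise $y_t=s_t$.
\item If $t<L$, the learner plays $a_t\sim\mu(\cdot\mid y_t)$.
\end{enumerate}
The adversary may randomize and may use the whole past, including the values it overwrites. It cannot see the future. We assume that the smallest entries $\lambda_{\min}$ of $\lambda$ and $\mu_{\min}$ of the behavior policy $\mu$ are positive. The sampling model of~\cite{source} is the case in which $L=1$ and $\lambda$ is the stationary law under $\mu$.

\begin{problem}
Determine, in terms of $\eps$, $H$, $\Lambda$ and $L$, the smallest error $\|\widehat Q-Q^*\|_\infty$ that can be guaranteed as $T\to\infty$.
\end{problem}

An \emph{attack} is a strategy of the adversary for one rollout. A \emph{follow-up rule} $\pi$ chooses each $a_t$, $t\ge1$, as a function of the reports so far. In particular, $\pi^*$ defines the rule $a_t=\pi^*(y_t)$. Two MDPs are \emph{$L$-confusable} if they admit attacks, leaving rewards untouched, under which the observations have the same law for every starting pair and every follow-up rule.

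\textbf{Challenges.} An ordinary $L$-step return bootstraps $L$ times less often, which only reduces $\eps H^2$ to $\eps H^2/L$. To change the exponent, one must use later reports to check earlier ones. Voting among them is biased even on clean data, because they describe different states.

\section{Robust Look-Ahead under Huber Corruption}
\label{sec:stop}
Our building block is a rule for choosing the report to bootstrap from. Suppose $L\le\sqrt H$; longer rollouts are truncated. For $j\ge1$, define
$$\kappa_j:=H^{\frac12+\frac1{2(2^j-1)}}.$$
Let $\ell_*$ be the largest integer with $2^{\ell_*}-1\le\log_2H$. Put
$$\ell:=\min\{L,\ell_*\},\qquad m:=L-\ell+1,$$
and set $b:=H^{1/(2^\ell-1)}\ge2$ and $b_i:=b^{2^{i-1}}$. Then $\kappa_\ell=b_\ell$ and $\kappa_\ell^2=Hb$. The thresholds $\tau_i:=2Hb_i/\kappa_\ell$ satisfy
\begin{equation}\label{eq:tau}
\tau_1=2\kappa_\ell,\quad \tau_{i+1}=\frac{\kappa_\ell}{2H}\tau_i^2\ge2\tau_i,\quad \tau_\ell=2H.
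\end{equation}

The rule takes a reference function $W:\mc S\to\mathbb R$, an error radius $D$, and an offset $J\in\{0,\ldots,m-1\}$. Define the reported jumps
$$x_t:=\bigl(|W(y_t)-W(y_{t-1})|-2D\bigr)_+$$
and, for $2\le i\le\ell$, the tolerances
$$\theta_{J+1}:=\tau_1,\qquad \theta_{J+i}:=\max\{\tau_i,\,2x_{J+i-1}\}.$$
We bootstrap at the time
\begin{equation}\label{eq:N}
N:=\min\{t>J:\ x_t\le\theta_t\ \text{ or }\ t=J+\ell\}\le L.
\end{equation}
If $\|W-V^*\|_\infty\le D$, then
\begin{equation}\label{eq:x}
x_t\le|V^*(y_t)-V^*(y_{t-1})|\le x_t+4D.
\end{equation}
In that case $x_t\le2H=\tau_\ell$, so we always have $x_N\le\theta_N\le4H$.

\begin{theorem}\label{thm:stop}\textbf{(Deferred look-ahead)}
Suppose $\eps\le1/2$ and $\|W-V^*\|_\infty\le D$. For every starting pair, offset, follow-up rule and attack,
$$\E|V^*(y_N)-V^*(s_N)|\le8\eps\,\E\theta_N+16\eps D\,\E N.$$
\end{theorem}

The proof is in Appendix~\ref{app:stop}. The right side depends only on the law of the reports, so the learner can estimate how much it may have been misled.

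\begin{remark}
The following heuristic explains~\eqref{eq:tau} for $L=2$. Along an optimal trajectory, the mean squared jump of $V^*$ is $O(H)$ on average. A lie that passes the first test costs $\eps\tau_1$. A true jump fails that test with probability $O(H/\tau_1^2)$, and we then rely on the second report at a cost of $\eps H$. The two costs balance at $\tau_1\asymp H^{2/3}$.
\end{remark}

\section{The Proposed Algorithm}
\label{sec:alg}
\texttt{Defer-Q} alternates between solving a Bellman equation built on~\eqref{eq:N} and using the solution as the next reference function. Let $\delta$ be the failure probability and $\delta_1:=\delta/(3|\mc S||\mc A|)$.

$\bullet$ \textbf{Estimating Rewards and Reports.} For each $(s,a)$, collect the rollouts that start there. Let $\widehat R(s,a)$ be the trimmed mean~\cite{lugosi} of their first rewards. We use its guarantee as given in~\cite[Theorem~1]{source}. There are universal constants $c_0,C_0,\mc C$ such that, given $n\ge C_0\log(8/\delta_1)$ samples and $\eps_{\mc R}\le c_0$, its error is at most $\mc C\bar\sigma(\sqrt{\eps_{\mc R}}+\sqrt{\log(8/\delta_1)/n})$ with probability at least $1-\delta_1$.

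For each history $w=(y_1,a_1,\ldots,y_{t-1},a_{t-1})$, let $\widehat p(\cdot\mid w)$ be the empirical law of the next report in these rollouts, chosen arbitrarily if $w$ never occurs. Write $\widehat\E^\pi_{s,a}$ for expectation when reports are drawn from $\widehat p$ and actions follow $\pi$.

$\bullet$ \textbf{The Deferred Bellman Operator.} For $V:\mc S\to\mathbb R$, define
\begin{align}
\widehat Z(V)&:=\sum_{t=0}^{N-1}\gamma^t\widehat R(y_t,a_t)+\gamma^NV(y_N)-8\eps\theta_N,\nonumber\\
(\widehat{\mc B}V)(s,a)&:=\frac1m\sum_{J=0}^{m-1}\max_\pi\ \widehat\E^\pi_{s,a}\widehat Z(V).\label{eq:B}
\end{align}
The penalty, taken from Theorem~\ref{thm:stop}, keeps the maximum from favoring actions that give the adversary more room. Averaging over $J$ ensures that the tests meet only an $O(1/m)$ share of the variance along an optimal trajectory.

For fixed $(W,D)$, the map $Q\mapsto\widehat{\mc B}(\max_aQ)$ is monotone and is a $\gamma$-contraction. The maximum in~\eqref{eq:B} is computed by backward induction on histories.

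$\bullet$ \textbf{Shrinking the Radius.} Put $M:=|\mc S|^L|\mc A|^{L-1}$ and
\begin{align*}
\rho&:=\mc C\bar\sigma\Bigl(\sqrt{\eps_{\mc R}}+\sqrt{2\log(8/\delta_1)/(\lambda_{\min}T)}\Bigr),\\
\zeta&:=4L\mu_{\min}^{1-L}\sqrt{(M+\log(1/\delta_1))/(\lambda_{\min}T)},\\
\Delta&:=H\rho+2H^2\zeta.
\end{align*}
With $\Lambda_k:=\max_{s,a,a'}(Q_k(s,a')-Q_k(s,a))$, the radius is updated by
\begin{equation}\label{eq:D}
D_{k+1}:=\eps H\Bigl[2\Lambda_k+36D_k+1600\Bigl(1+\frac{\kappa_\ell}m\Bigr)\Bigr]+\Delta.
\end{equation}
We have not optimized the constants.

\begin{algorithm}[h]
\caption{\texttt{Defer-Q}}\label{alg}
\begin{algorithmic}[1]
\State Compute $\widehat R$ and $\widehat p$. Set $Q_0=0$ and $D_0=H$.
\For{$k=0,\ldots,K-1$, where $K=\lceil\log_2(HT)\rceil$}
\State Form~\eqref{eq:B} with $W=\max_aQ_k$ and $D=D_k$.
\State Let $Q_{k+1}$ solve $Q=\widehat{\mc B}(\max_aQ)$.
\State Compute $D_{k+1}$ from~\eqref{eq:D}.
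\EndFor
\State Output $Q_K$.
\end{algorithmic}
\end{algorithm}

\section{Main Results and Discussion}
Below, $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{thm:upper}
Suppose $L\le\sqrt H$, $\eps\le1/(100H)$, $\eps_{\mc R}\le c_0$, and $\lambda_{\min}T\ge C\log(8/\delta_1)$. With probability at least $1-\delta$,
$$\|Q_K-Q^*\|_\infty\le\frac1T+2\Delta+4\eps H\Lambda+3200\,\eps H\Bigl(1+\frac{\kappa_\ell}m\Bigr).$$
Here $\kappa_\ell/m\le3\ell\kappa_L/L$. If $L\ge2\ell_*$, then $\kappa_\ell/m\le6\sqrt H/L$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/H$.

(a) For every $L\ge1$ and $0<\Lambda_0\le H$, there are two $L$-confusable MDPs with gaps at most $\Lambda_0$ whose optimal $Q$-functions differ by at least $c\,\eps H\Lambda_0$.

(b) For $L\le\sqrt H$, put $\Psi:=\eps H\kappa_L/L$. There are two $L$-confusable MDPs with gaps at most $\Psi$ whose optimal $Q$-functions differ by at least $c\Psi$.

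Each pair has two actions and deterministic rewards, and the uniform policy induces the same irreducible aperiodic chain on both members.
\end{theorem}

The last property makes Theorem~\ref{thm:lower} applicable when $\lambda$ is the stationary law, as in~\cite{source}. The full data sets then have the same distribution. Hence, for every $T$, any estimator errs on one member by at least half the stated distance, with probability at least $1/2$.

\begin{theorem}\label{thm:single}
Let $|\mc A|=1$, $2\le L\le\sqrt H$ and $\eps\le c/H$. The value functions of any two $L$-confusable MDPs differ by at most $C\eps H^{3/2}/L$.
\end{theorem}

\textbf{Discussion.} The restriction $\eps\lesssim1/H$ is the range in which the bound $\eps H^2$ of~\cite{source} improves on the trivial bound $H$.

$\bullet$ \textbf{State-corruption bias.} For $\Lambda=O(1)$, Theorem~\ref{thm:upper} gives the following orders.
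\begin{center}
\begin{tabular}{c|c}
Reports per rollout & Bias\\\hline
$L=1$ & $\eps H^2$\\
$L=2$ & $\eps H^{5/3}$\\
$L=3$ & $\eps H^{11/7}$\\
$2\ell_*\le L\le\sqrt H$ & $\eps H^{3/2}/L$\\
$L\ge\sqrt H$ & $\eps H$
\end{tabular}
\end{center}
At the other extreme $\Lambda\asymp H$, Theorem~\ref{thm:lower}(a) shows that no number of reports improves on \texttt{BR-Async-Q}.

$\bullet$ \textbf{Optimality.} Let $\eps_{\mc R}=0$ and $L\le\sqrt H$, and consider all MDPs with gap at most $\Lambda_0\in[1,H]$. Suppose $\eps\le1/(100H)$ and $\Psi\le\Lambda_0$; the second condition holds whenever $\eps\le H^{-2}$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the minimax bias over this class has order
$$\eps H\bigl(\Lambda_0+\kappa_L/L\bigr),$$
up to a factor $O(L)$ if $L<2\ell_*$ and up to universal constants otherwise.

Without the condition $\Psi\le\Lambda_0$, our bound is still optimal, up to the same factors, among guarantees of its form. Indeed, if an estimator has bias at most $\eps H(A\Lambda+B)$ on every MDP, part (b) gives $\eps H(A\Psi+B)\ge c\Psi/2$. Thus $B\ge c\kappa_L/(4L)$ as soon as $A\eps H\le c/4$.

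$\bullet$ \textbf{Evaluation versus control.} At $L=2$, the exponent is $5/3$ with two actions and at most $3/2$ with one. Theorem~\ref{thm:single} concerns identifiability and does not supply an algorithm. It is tight by Remark~\ref{rem:single}.

$\bullet$ \textbf{Reward and statistical terms.} The term $\Delta$ contains the reward bias $\bar\sigma\sqrt{\eps_{\mc R}}H$, which is optimal~\cite{reward,source}. The rest of $\Delta$ decays as $T^{-1/2}$. Its coefficient is polynomial in the problem parameters for fixed $L$, but exponential in $L$. We make no claim of optimality for it.

\section{Main Convergence Analysis}
We first bound the total tolerance used along a clean optimal trajectory. We then bound the bias at infinite sample size, and finally add the sampling error. The assumptions of Theorem~\ref{thm:upper} are in force. In Lemmas~\ref{lem:U}--\ref{lem:sample}, $(W,D)$ is any pair with $\|W-V^*\|_\infty\le D$. Since $L\le H/2$, we have
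\begin{equation}\label{eq:disc}
\gamma^L\ge1/2,\qquad\gamma^N\le1-N/(2H).
\end{equation}

\begin{lemma}\label{lem:basic}
(i) Along a trajectory of $\pi^*$ from any state, the jumps $d_t:=|V^*(s_t)-V^*(s_{t-1})|$ satisfy $\sum_{t\ge1}\gamma^t\E d_t^2\le5H^2$.

(ii) Let $m\ge1$, and let $J_0,J_1,\ldots$ be independent and uniform on $\{0,\ldots,m-1\}$. Let $S_k$ be integers determined by $J_0,\ldots,J_{k-1}$, with $S_{k+1}\ge S_k+J_k+1$. Then $\sum_k\Pb(S_k+J_k=t)\le4/m$ for every $t$.
\end{lemma}
\begin{proof}
(i) Write $V_t=V^*(s_t)$. The Bellman equation gives $|\E[V_t\mid s_{t-1}]-V_{t-1}|\le2$. Hence $\E d_t^2\le\E V_t^2-\E V_{t-1}^2+4H$. Multiply by $\gamma^t$ and sum, using $V_t^2\le H^2$.

(ii) The sum equals $1/m$ times the expected number of $k$ with $S_k\in(t-m,t]$. Each increment of $S$ is at least $m/2$ with conditional probability at least $1/2$. Two such increments take $S$ out of the interval, so the expected number is at most $4$.
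\end{proof}

From now on, expectations include the uniform offset $J$ unless $J$ is fixed. Let $\E_s^0$ refer to an uncorrupted rollout that follows $\pi^*$ from $s$. Define $U\ge0$ as the solution of
$$U(s)=\E_s^0\bigl[\theta_N+\gamma^NU(s_N)\bigr].$$

\begin{lemma}\label{lem:U}\textbf{(Total tolerance)}
$\|U\|_\infty\le96H\kappa_\ell/m$.
\end{lemma}
\begin{proof}
Cut an infinite clean trajectory into blocks by applying~\eqref{eq:N} repeatedly, with independent offsets $J_k$. Let block $k$ start at time $S_k$ and have final tolerance $\theta^{(k)}$. Then $U(s)=\E\sum_k\gamma^{S_k}\theta^{(k)}$.

Put $A_k=S_k+J_k$ and $\phi_i(d)=(\tau_{i+1}+2d)\mathbf1\{d>\tau_i\}$. A block reaches test $i+1$ only if it fails test $i$, and $x_t\le d_t$ by~\eqref{eq:x}. Therefore
$$\theta^{(k)}\le2\kappa_\ell+\sum_{i=1}^{\ell-1}\phi_i(d_{A_k+i}).$$
By~\eqref{eq:tau} and $\kappa_\ell^2\ge2H$,
$$\sum_i\phi_i(d)\le\frac{\kappa_\ell}{2H}\sum_{i:\tau_i<d}\tau_i^2+\sum_i\frac{2d^2}{\tau_i}\le\frac{2\kappa_\ell d^2}{H}.$$
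Also, $\gamma^{S_k}\le2\gamma^{A_k+i}$ for $0\le i\le\ell$. Apply Lemma~\ref{lem:basic}(ii) conditionally on the trajectory, and then Lemma~\ref{lem:basic}(i):
$$U(s)\le\frac8m\Bigl(2\kappa_\ell H+\frac{2\kappa_\ell}H\sum_{t\ge1}\gamma^t\E d_t^2\Bigr)\le\frac{96H\kappa_\ell}m.\qedhere$$
\end{proof}

Fix an attack for each starting pair. Define $Z$ and $\mc B$ as in~\eqref{eq:B}, using the true $R$ and the true law of the reports under these attacks. Let $\bar Q=\mc B\bar V$, with $\bar V=\max_a\bar Q$, be the fixed point.

\begin{lemma}\label{lem:pop}\textbf{(Bias of the fixed point)}
$$\|\bar Q-Q^*\|_\infty\le\eps H\bigl[2\Lambda+32D+1600(1+\kappa_\ell/m)\bigr].$$
\end{lemma}
\begin{proof}
Start from $(s,a)$ and use any follow-up rule. Since $N$ is a bounded stopping time, the Bellman equation gives
\begin{multline*}
\E\Bigl[\sum_{t<N}\gamma^tR(s_t,a_t)+\gamma^NV^*(s_N)\Bigr]\\
=Q^*(s,a)-\E\sum_{t=1}^{N-1}\gamma^t\bigl(V^*(s_t)-Q^*(s_t,a_t)\bigr).
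\end{multline*}
Each term in the last sum is nonnegative, and is at most $\Lambda Y_t$ under the rule $\pi^*$. Moreover, $|R(y_t,a_t)-R(s_t,a_t)|\le2Y_t$ for $t\ge1$, and $\E\sum_{t=1}^NY_t=\eps\E N$. Together with Theorem~\ref{thm:stop}, this shows that every rule and every offset satisfy
\begin{equation}\label{eq:up}
\E Z(V^*)\le Q^*(s,a)+\eps(2+16D)\E N.
\end{equation}
The rule $\pi^*$ also satisfies
\begin{multline}\label{eq:low}
\E Z(V^*)\ge Q^*(s,a)-16\eps\E\theta_N\\-\eps(2+\Lambda+16D)\E N.
\end{multline}

\emph{Upper bound.} Let $c_+=2\eps H(2+16D)$. By~\eqref{eq:disc} and~\eqref{eq:up}, $\mc B(V^*+c_+)\le Q^*+c_+$. Monotonicity gives $\bar Q\le Q^*+c_+$.

\emph{Lower bound.} Start from $(s,\pi^*(s))$ and use the rule $\pi^*$. Couple this rollout with a clean one so that they agree until the first $t$ with $Y_t=1$. Such a time occurs by $N$ with probability at most $\eps\E N$. Hence
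$$\E[\theta_N+\gamma^NU(y_N)]\le U(s)+\eps(4H+\|U\|_\infty)\E N.$$
Lemma~\ref{lem:U} and $\eps H\le1/100$ give $16\eps(4H+\|U\|_\infty)\le1+16\kappa_\ell/m$. Define
\begin{align*}
c_-&:=2\eps H(3+\Lambda+16D+16\kappa_\ell/m),\\
V_-&:=V^*-16\eps U-c_-.
\end{align*}
The preceding bound, \eqref{eq:disc} and~\eqref{eq:low} imply $(\mc BV_-)(s,\pi^*(s))\ge V_-(s)$. Thus $\bar V\ge V_-$.

For an arbitrary first action, use~\eqref{eq:disc} and~\eqref{eq:low} once more, now with $\theta_N\le4H$:
$$\bar Q\ge\mc BV_-\ge Q^*-64\eps H-16\eps\|U\|_\infty-c_-.$$
Lemma~\ref{lem:U} completes the proof.
\end{proof}

\begin{lemma}\label{lem:sample}\textbf{(Sampling error)}
With probability at least $1-\delta$, there are attacks such that, for all admissible $(W,D)$, the fixed point computed by Algorithm~\ref{alg} is within $\Delta$ of the corresponding $\bar Q$.
\end{lemma}
\begin{proof}
Fix $(s,a)$. By a Chernoff bound, the number $n$ of rollouts starting there is at least $\lambda_{\min}T/2$, except with probability $\delta_1$. Condition on all starting pairs. Except with probability $\delta_1$, we have $|\widehat R(s,a)-R(s,a)|\le\rho$.

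Given the past, the adversary uses some attack in each of these $n$ rollouts. The uniform mixture of those attacks is again an attack. Let $f$ be the law of $(y_1,a_1,\ldots,y_L)$ under this mixture and $\mu$, and let $\widehat f$ be the empirical law. Azuma's inequality and a union bound over the $2^M$ sign vectors give
$$\|\widehat f-f\|_1\le\sqrt{2(M+\log(1/\delta_1))/n},$$
except with probability $\delta_1$.

Let $p(\cdot\mid w)$ be the law of the next report under the mixture. It does not depend on how the actions in $w$ were selected from the reports. We have
$$f(w)\|\widehat p(\cdot\mid w)-p(\cdot\mid w)\|_1\le2\sum_y|\widehat f(w,y)-f(w,y)|.$$
Under any follow-up rule, $w$ has probability at most $\mu_{\min}^{1-L}f(w)$. Replacing $p$ by $\widehat p$ one step at a time therefore changes the law of the reports by at most $2L\mu_{\min}^{1-L}\|\widehat f-f\|_1\le\zeta$ in $\ell_1$. All these bounds hold for all $(s,a)$ with probability at least $1-\delta$, on an event that does not involve $(W,D)$.

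Since $8\eps\theta_N\le1$, the bound $\|V\|_\infty\le2H$ implies $|Z(V)|\le2H$. Hence $\|\bar V\|_\infty\le2H$ and $|Z(\bar V)|\le2H$. For every rule and offset,
\begin{align*}
\widehat\E\widehat Z(\bar V+\Delta)&\le\widehat\E Z(\bar V)+\widehat\E\bigl[H\rho(1-\gamma^N)+\Delta\gamma^N\bigr]\\
&\le\E Z(\bar V)+2H\zeta+H\rho+2\gamma H^2\zeta\\
&=\E Z(\bar V)+\Delta.
\end{align*}
So $\widehat{\mc B}(\bar V+\Delta)\le\bar Q+\Delta$. Likewise $\widehat{\mc B}(\bar V-\Delta)\ge\bar Q-\Delta$, and monotonicity gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Work on the event of Lemma~\ref{lem:sample}. We claim that $\|Q_k-Q^*\|_\infty\le D_k$ for all $k$. This holds for $k=0$. If it holds for $k$, then $|\Lambda_k-\Lambda|\le2D_k$, and Lemmas~\ref{lem:pop} and~\ref{lem:sample} give it for $k+1$. Since $40\eps H\le1/2$, we also obtain
$$D_{k+1}\le D_k/2+\eps H\bigl[2\Lambda+1600(1+\kappa_\ell/m)\bigr]+\Delta.$$
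Iterating proves the error bound.

Finally, $m\ge L/\ell$ always, and $m\ge L/2$ if $L\ge2\ell_*$. If $\ell=\ell_*$, maximality of $\ell_*$ gives $b\le8$, so $\kappa_\ell\le3\sqrt H\le3\kappa_L$. Otherwise $\kappa_\ell=\kappa_L$.
\end{proof}

\section{Lower Bound Analysis}
We now prove Theorem~\ref{thm:lower}. The adversary sees $s_t$ and can randomize. It can therefore carry out any random relabeling of $s_t$ whose conditional probability of being false is at most $\eps$.

We first build confusable pairs on which the uniform policy induces the same chain. Ergodicity is arranged at the end.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(a)}]
The states are $z,e_1,e_2,e_?$, each with reward $1$, and an absorbing state with reward $0$. Let $q=\Lambda_0/H$. At $e_i$, action $i$ is safe, and the other action leads to absorption with probability $q$. At $e_?$, both actions lead to absorption with probability $q/2$. Otherwise these three states return to $z$.

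At $z$, action $a$ leads to $e_?$ with probability $\eta_a$, and otherwise to a uniform choice of $e_1$ or $e_2$. The first MDP has $(\eta_1,\eta_2)=(\eps/2,\eps/2)$, and the second has $(0,\eps)$. Both gaps are at most $qH=\Lambda_0$.

In each MDP, the adversary relabels $e_1$ and $e_2$ as $e_?$ with probability $(\eps-\eta_a)/(1-\eta_a)\le\eps$. The report $e_?$ then has probability $\eps$. After this report, either action leads to absorption with probability $q/2$, whether or not the report was true. So the MDPs are $L$-confusable for every $L$.

The second MDP has $V^*(z)=H$. With $d=\eps q/4$, the first has
$$V^*(z)=\frac{1+\gamma}{1-\gamma^2(1-d)}\le H-\frac{H^2d}6=H-\frac{\eps H\Lambda_0}{24}.\qedhere$$
\end{proof}

For part (b), we hide a small drift in a fair game. A \emph{gadget} is a finite two-action MDP whose nodes lie in layers $1,\ldots,L$, with every transition going to the next layer. It comes with a function $g$ on its nodes and three entry laws on layer $1$, satisfying $\nu=(\nu^++\nu^-)/2$. We require:
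\begin{itemize}
\item[(G1)] $|g|\le2H$, and $g$ is a martingale under both actions. Its mean is $0$ under $\nu$ and $\pm\omega$ under $\nu^\pm$.
\item[(G2)] Under $\nu^+$ and some policy, the final value of $g$ has variance at most $3LH$.
\item[(G3)] For each sign, there are attacks under which the $L$ reports have the same law from $\nu$ as from $\nu^\pm$, for every follow-up rule.
\end{itemize}

\begin{lemma}\label{lem:gadget}
For $L\le\sqrt H$ and $\eps\le1/H$, there is a gadget with $\eps\kappa_L/18\le\omega\le\eps\kappa_L/6$.
\end{lemma}
\begin{proof}
Put $\eta=\eps/6$.

\textbf{Case 1} ($L\le\ell_*$). Take $b_i$ as in Section~\ref{sec:stop}, with $\ell=L$. Set $p_i=1/b_i\le1/2$ and $h_i=Hb_i/\kappa_L$. Then $h_1=\kappa_L$, $h_{i+1}=h_i/p_i$ and $h_L=H$.

Nodes come in pairs $(\su,\sv)$, each with a parameter $p$. An action sends both members of a pair into the same child pair $(\su',\sv')$. They reach $\su'$ with probabilities $\alpha_\su$ and $\alpha_\sv$, respectively. Layer $i$ contains one \emph{main} pair, with parameter $p_i$. The transitions are:
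\begin{itemize}
\item From main pair $i$, action $1$ leads to main pair $i+1$, with $(\alpha_\su,\alpha_\sv)=(p_{i+1},\,p_{i+1}+p_i)$.
\item From main pair $i$, action $2$ leads to a new \emph{side} pair with parameter $p_i$, with $(\alpha_\su,\alpha_\sv)=(p_i,0)$.
\item From a side pair with parameter $p$, both actions lead to a new side pair with parameter $p$, with $(\alpha_\su,\alpha_\sv)=(p,0)$.
\end{itemize}
In every case, $|\alpha_\su-\alpha_\sv|$ is the parameter of the parent, and $\alpha_\su$ is that of the child. The entry laws $\nu$ and $\nu^\pm$ give the first $\su$ probability $p_1$ and $p_1\pm\eta$. These are valid because $\eta\le1/H\le p_1$.

\emph{(G1).} On the first pair, choose $g$ with $\nu$-mean zero and $g(\su)-g(\sv)=h_1$. Then $\omega=\eta\kappa_L$. The two martingale equations determine $g$ on each child pair, and they divide the separation $|g(\su)-g(\sv)|$ by the parent's parameter. Main pair $i$ thus has separation $h_i$. Since the $p_i$ decrease, side pairs in layer $i$ have separation at most $h_i$. A step into layer $i$ changes $g$ by at most $h_i$, so $|g|\le\sum_ih_i\le2H$.

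\emph{(G2).} Play action $1$ at $\su$-nodes and action $2$ at $\sv$-nodes. Then $g$ is constant after the first $\sv$-node. Under $\nu$, its final second moment is at most
$$\sum_{i=1}^Lp_1\cdots p_i\,h_i^2=\sum_{i=1}^L\kappa_Lp_ih_i=LH.$$
Since $\nu^+\le2\nu$, this proves (G2).

\emph{(G3).} Call the two entry laws two \emph{worlds}. We maintain that, given the reports and actions so far, one of the following holds:
\begin{enumerate}
\item The last report is true in both worlds.
\item The last report is the node $\su$ of a pair with parameter $p$. It is true in one world. In the other, the true node is $\sv$ with probability $q\le\eta/p$, and $\su$ otherwise.
\end{enumerate}
In the first case, both adversaries are honest from then on. In the second, after any action, the two worlds reach $\su'$ with probabilities $\alpha_\su$ and $\alpha_\su+q(\alpha_\sv-\alpha_\su)$. These differ by $pq\le\eta$. The entry step has the same form, with $\alpha_\su=p_1$.

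The world with the smaller probability is at $\sv'$ with probability at least $1/2$. Its adversary makes up the difference by relabeling $\sv'$ as $\su'$ with probability at most $2\eta\le\eps$. The other adversary is honest. The next report now has the same law in both worlds. A report $\sv'$ is true in both. A report $\su'$ is true in one, and false in the other with probability at most $\eta/\alpha_\su$. Since $\alpha_\su$ is the child's parameter, the invariant is preserved.

\textbf{Case 2} ($L>\ell_*$). Here $\sqrt H\le\kappa_L\le\sqrt{2H}$. Write $[v]=\min\{v,2L\}$. Let $G$ have law $\Pb(G=k)=2^{-k-1}$ for $k\ge0$, with mean $1$ and variance $2$. A node holds a counter $v\in\{0,\ldots,2L\}$, and both actions replace it by $[v+G]$ with a fresh $G$. The entry counter is $[G+B]$, where $B$ is Bernoulli with mean $\beta$. We take $\beta=0,\eta,2\eta$ for $\nu^-,\nu,\nu^+$, respectively.

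The final counter is $F=[B+G_1+\cdots+G_L]$. Define $g=\sqrt H\,(\E[F\mid\text{node}]-\E_\nu F)$. Then $|g|\le2L\sqrt H\le2H$. Capping does not increase variance, so the final variance is at most $H(2L+1)\le3LH$. Furthermore,
$$\omega=\eta\sqrt H\;\Pb(G_1+\cdots+G_L<2L),$$
which lies in $[\eta\sqrt H/2,\eta\sqrt H]$ by Markov's inequality. This gives (G1), (G2) and the bounds on $\omega$.

For (G3) we use an intertwining, in the manner of~\cite{df}. For each $\beta$, the adversary makes the reports follow the clean chain with $\beta=0$. It maintains that, given reports ending in $y$, the true counter has the law of $[y+B]$. The entry step corresponds to $y=0$.

Under this invariant, the next true counter $v'$ has the law of $[y'+B']$, where $y'=[y+G]$ and $B'$ is an independent copy of $B$. The adversary draws its report $y'$ from the conditional law of $y'$ given $[y'+B']=v'$. This produces the required report law and preserves the invariant. The report is false only if $y'=v'-1$. Because $\Pb(y'=v'-1)\le2\,\Pb(y'=v')$, this has conditional probability at most $2\beta/(1-\beta)\le\eps$.
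\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(b)}]
From a start state $z$, run up to $n=\lfloor H/(2L)\rfloor$ copies of the gadget in succession. The state records the index of the copy, the current node, and the sum of the final values of $g$ in earlier copies. Let $X$ be this sum once copy $j$ is included. If $j=n$ or $|X|>4H$, the last node of copy $j$ leads to an absorbing state with reward
$$\gamma^{(n-j)L}X/(6H)\in[-1,1].$$
All other rewards are zero. The return from $z$ is $\gamma^{nL+1}X_{\rm fin}/6$, where $X_{\rm fin}$ is the sum at absorption. Note that $\gamma^{nL+1}\ge1/4$.

In the first MDP, both actions enter each copy with law $\nu$. In the second, action $1$ uses $\nu^+$ and action $2$ uses $\nu^-$. The uniform policy induces the same chain in both.

A rollout has only $L$ transitions, so once it enters a copy it ends inside that copy. The adversaries are honest until such an entry and then use (G3). All rewards in a rollout containing an entry are zero. Hence the MDPs are $L$-confusable.

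By (G1), the first MDP has gap zero and $V^*(z)=0$. In the second, the total drift from any state is at most $n\omega$ in absolute value. Its gap is therefore at most $n\omega/3\le\Psi/36$.

Now enter each copy of the second MDP with action $1$, and use the policy of (G2). The increments of $X$ are independent, with mean $\omega$ and variance at most $3LH$. Also $n\omega\le H$. By Kolmogorov's inequality, early absorption has probability at most $3nLH/(3H)^2\le1/6$. Wald's identity gives $\E X_{\rm fin}\ge n\omega/2$. Since $n\ge H/(4L)$, we conclude that $V^*(z)\ge n\omega/48\ge c\Psi$.

\emph{Ergodicity, for both parts.} Keep only the states reachable from $z$, and let every transition restart at $z$ with a small probability $\iota>0$. The common chain becomes irreducible and aperiodic. The adversaries report restarts honestly and then begin afresh. Conditionally on no restart, nothing changes, so confusability is preserved. Values are continuous in $\iota$, so the separations and the gap bound in (b) persist for small $\iota$. In (a), values remain in $[0,H]$, so the gaps remain at most $qH$.
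\end{proof}

\begin{remark}\label{rem:single}
The counter gadget is valid for every $L\le\sqrt H$ and has identical actions. Use a single action, with entry law $\nu$ in one MDP and $\nu^+$ in the other. The same proof gives $L$-confusable MDPs whose values differ by $c\eps H^{3/2}/L$. Thus Theorem~\ref{thm:single} is tight. The stationary laws of this pair need not agree.
\end{remark}

\section{Conclusion}
Additional corrupted reports reduce the bias of $Q^*$ estimation down to a floor $\eps H\Lambda$ set by the cost of one wrong action. The first $\log\log H$ reports lower the horizon exponent from $2$ to $3/2$, and later ones contribute a factor $1/L$. A stopping rule attains these rates. Three questions remain open: the remaining factor $O(L)$ when $L<2\ell_*$, the behavior for $\eps\gg1/H$, and whether the sample size can be made polynomial in $L$ when the learner chooses its follow-up actions.

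\appendix
\subsection{Proof of Theorem~\ref{thm:stop}}\label{app:stop}
On $\{N=t\}$, \eqref{eq:x} gives $|V^*(y_t)-V^*(y_{t-1})|\le\theta_t+4D$. Since $y_t=s_t$ unless $Y_t=1$,
$$|V^*(y_N)-V^*(s_N)|\le\sum_{t=J+1}^{J+\ell}Y_t\,\xi_t,$$
where
$$\xi_t:=\mathbf1\{N\ge t\}\bigl(\theta_t+4D+|V^*(s_t)-V^*(y_{t-1})|\bigr).$$
The variable $\xi_t$ is determined before $Y_t$ is tossed. Hence
$$\E[Y_t\xi_t]=\frac{\eps}{1-\eps}\,\E[(1-Y_t)\xi_t].$$
When $Y_t=0$, we may replace $s_t$ by $y_t$ and use~\eqref{eq:x} again. This yields
$$\E|V^*(y_N)-V^*(s_N)|\le2\eps\,\E\sum_{t=J+1}^N(\theta_t+x_t+8D).$$
For $J<t<N$ we have $\theta_t<x_t\le\theta_{t+1}/2$, and $x_N\le\theta_N$. So the sums of the $\theta_t$ and of the $x_t$ are each at most $2\theta_N$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}
Let the kernels be $P,P'$ and the value functions $V,V'$. Put $D=\|V-V'\|_\infty$. The reward functions agree, since the first reward of a rollout is clean. Each report is false with probability at most $\eps$, so
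\begin{equation}\label{eq:tv}
\|P^t(s,\cdot)-P'^t(s,\cdot)\|_1\le4\eps\qquad(t\le L).
\end{equation}
Fix $s$ and $1\le j\le L-1$. With $d_t$ as in Lemma~\ref{lem:basic}, put $v_j=\E_s[d_j^2+d_{j+1}^2]$ under $P$. We claim that
\begin{equation}\label{eq:two}
|(P^j-P'^j)V(s)|\le C\eps\sqrt{v_j+H}.
\end{equation}

Let $f,f'$ be the laws of $(y_{j-1},s_j)$ in the two MDPs, and let $\widetilde f$ be the common law of $(y_{j-1},y_j)$. The difference $e=f-f'$ has zero first marginal and $\|e\|_1\le4\eps$. Hence
$$(P^j-P'^j)V(s)=\sum_{x,y}e(x,y)\bigl(V(y)-V(x)\bigr).$$
Write $fP$ for the measure $f(x,y)P(y,z)$, and put $g(x,z)=|V(z)-V(x)|$. Since $|PV-V|\le2$, the left side of~\eqref{eq:two} is at most $8\eps+\sum(|e|P)g$.

The law of $(y_{j-1},y_j,y_{j+1})$ equals $fP+A+B$. Here $A$ accounts for replacing $s_j$ by $y_j$, and $B$ for then replacing $s_{j+1}$ by $y_{j+1}$. With one action, the coins do not affect the true states. So the $(x,z)$-marginal of $|A|$ is at most $2\eps$ times that of $fP$. The $(x,y)$-marginal of $|B|$ is at most $2\eps\widetilde f$. The same holds in the second MDP.

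Equating the two report laws gives
$$eP=A'-A+E,\qquad E:=B'-B+f'(P'-P).$$
By~\eqref{eq:tv}, the $(x,y)$-marginal of $|E|$ is at most $4\eps(\widetilde f+f')$. Pointwise,
$$|e|P\le|A|+|A'|+\sqrt{|e|P\cdot|E|},$$
because the excess of $|e|P$ over $|A|+|A'|$ is at most both $|e|P$ and $|E|$. Apply Cauchy--Schwarz to the last term, first in $z$ and then in $(x,y)$:
\begin{multline*}
\sum(|e|P)g\le2\eps\sum(fP+f'P')g\\+4\eps\Bigl(\sum(\widetilde fP+f'P)g^2\Bigr)^{1/2}.
\end{multline*}
Each of the four laws on the right is within $O(\eps)$ in $\ell_1$ of the law of $(s_{j-1},s_j,s_{j+1})$ under $P$. Since $g\le2H$ and $\eps H\le1$, each gives $g^2$ a mean of at most $2v_j+CH$. This proves~\eqref{eq:two}.

Next, subtract the $j$-step Bellman equations. Using~\eqref{eq:tv}, \eqref{eq:two} and $L\le\sqrt H$, we obtain
\begin{multline*}
|V-V'|(s)\le\gamma^jP^j|V-V'|(s)\\+C\eps\bigl(\sqrt H+D+v_j/\sqrt H\bigr).
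\end{multline*}
Average over $j\in\{1,\ldots,L-1\}$ and iterate along a trajectory of $P$. By Lemma~\ref{lem:basic}(ii), a given time is the end of a block with probability at most $4/(L-1)$. Lemma~\ref{lem:basic}(i) and $\gamma^L\ge1/2$ then give
$$D\le\frac{C\eps}{L-1}\bigl(H^{3/2}+HD\bigr).$$
For $\eps H$ below a universal constant, the last term is absorbed into the left side. \qed

\end{document}
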